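# The Exact Price of Decentralization in Learning Team-Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a team of agents that repeatedly faces a linear quadratic Gaussian decision problem with unknown parameters. Each agent observes its own measurement and its own partial gradient, and may send messages along a directed graph. An adversary may change the covariance of the data over time, within distance $\delta$ of a nominal value. We determine the leading constant of the minimax regret as $\delta\to0$. For every $\delta>0$, every team can be forced to incur regret $(\tau-o(1))\log T$, where $\tau$ is the value of an explicit semidefinite program. An algorithm that knows neither the cost nor the covariance has regret at most $(\tau+O(\delta)+o(1))\log T$. The constant depends on the graph only through its strongly connected components. Thus neither one-way links nor signaling through the decisions can lower it.

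## I. Introduction

Team theory began with the question of what communication is worth to an organization. Marschak [1] and Radner [2] studied it by comparing the optimal costs of different information structures in a known model. Witsenhausen [3] showed that this comparison becomes difficult when agents can signal to each other through their decisions. Gattami, Bernhardsson and Rantzer [4] treated a worst-case version of the static problem by semidefinite programming.

Kjellqvist and Gattami [5] let the team *learn* its decisions by repeated play. They showed that local gradient descent has expected regret $O(\log T)$ when each agent observes its partial gradient. They left open how to learn when the covariance matrices change over time.

A centralized learner also has logarithmic regret, so the rate does not tell us what decentralization costs. The answer lies in the constant in front of $\log T$. Lower bounds on this constant face Witsenhausen's difficulty: each decision affects the gradients of the other agents, so a learning team can signal.

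In this article we find the constant for small adversarial changes of the covariance. Our main results are:

- For every directed communication graph, the minimax constant is the value $\tau$ of a semidefinite program. The program is built from the Hessian of the cost, the covariance of the gradient and the strongly connected components of the graph.
- A deterministic algorithm attains $\tau$ without knowing the cost, the covariance or a strong convexity parameter.
- The lower bound covers all strategies, including those that know the nominal model, share randomness and signal through their decisions.
- Decentralization is free exactly when the components are decoupled. Otherwise the ratio to the centralized regret exceeds one, and it can be arbitrarily large with two agents.

### A. Outline

Section II fixes notation and reviews earlier work, and Section III states the problem. The constant $\tau$ is introduced in Section IV. Section V contains the main theorem and its upper and lower bounds. Examples and open questions follow in Sections VI and VII, and two lemmas are proved in the Appendix.

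## II. Preliminaries

### A. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, and $\|\cdot\|_2$ for the operator norm. We set $\|x\|_\Lambda^2=\langle x,\Lambda x\rangle$. The symmetric and the positive definite $r\times r$ matrices are $\mathbb S^r$ and $\mathbb S^r_{++}$. Projection onto a convex set $\mathcal X$ in the norm $\|\cdot\|_\Lambda$ is $\Pi^\Lambda_{\mathcal X}$.

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, between total variation and relative entropy. We also use Burkholder's inequality for martingale differences in the form $\|\sum_s X_s\|_{L^k}^2\le C_k\sum_s\|X_s\|_{L^k}^2$, $k\geq2$. The letter $C$ denotes constants that may change from line to line. They never depend on the horizon or on the strategies.

### B. Online Convex Optimization

A single learner attains logarithmic regret on strongly convex and exp-concave losses [6], and sharp constants are known for quadratic losses [7], [8]. Unknown curvature can be handled by aggregating learners that run on quadratic surrogate losses, as in MetaGrad [9] and Maler [10]. Our algorithm uses this device with matrix-valued curvatures. Jordan, Lin and Zhou [11] give a parameter-free gradient method with regret $O(\log^2T)$ that also converges in strongly monotone games.

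Lee, Nedić and Raginsky [12] obtain regret $O(\sqrt T)$ for communicating agents that each control one coordinate in an adaptive environment. Lower bounds are known for networks whose agents each choose the whole decision vector [13], [14]. We know of no earlier sharp constant for agents that control and observe separate blocks.

### C. Hidden Drifts

Our lower bound adds a drift to white noise so that the result still looks white. This idea appears in Lévy's noncanonical representations of Brownian motion [15] and in Kyle's model of insider trading [16]. The recursion we use is that of the Schalkwijk–Kailath feedback code [17]. We adapt it to fluctuations of a covariance matrix, and cascade it to change the correlation between the agents' accumulated gradients without the agents noticing.

### D. Stochastic Team Decision Theory

A team has $N$ agents. Agent $i$ measures $y_i\in\mathbb R^{p_i}$ and decides $u_i\in\mathbb R^{m_i}$. The loss is $\|z\|^2$, where
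$$
z=\xi+Du,\qquad D=\begin{bmatrix}D_1&\cdots&D_N\end{bmatrix},\qquad (\xi,y)\sim\mathcal N(0,V),\quad V\in\mathbb S^r .
$$
In the notation of [5], $\xi=Hx$ and $y=Cx+v$. We put $Q=D^\top D$ and $\Sigma_{ij}=\mathbb E[y_iy_j^\top]$. If $Q\succ0$, the optimal decisions are linear, $u_i=K_i^\circ y_i$ [2].

## III. Problem Formulation

As in [5], the team chooses policies from
$$
\mathcal K=\{\operatorname{Diag}(K_1,\dots,K_N):K_i\in\mathbb R^{m_i\times p_i},\ \|K_i\|_2\le b_K\}.
$$
We regard $\mathcal K$ as a subset of $\mathbb R^d$ with $d=\sum_im_ip_i$. A directed graph on the agents specifies who may send messages to whom. Algorithm 1 describes the interaction. The gradient-feedback problem of [5] is the case with no edges and $\delta=0$.

> **Algorithm 1: Repeated interactions with changing covariance**
>
> For $t=1,\dots,T$:
> 1. Each agent $i$ chooses its block $K_{i,t}$ of $K_t\in\mathcal K$.
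> 2. Nature, knowing the past and $K_t$, chooses $V_t\succeq0$ with $\|V_t-V\|_2\le\delta$.
> 3. A sample $(\xi_t,y_t)\sim\mathcal N(0,V_t)$ is drawn. It defines $l_t(K)=\|\xi_t+DKy_t\|^2$, and the team pays $l_t(K_t)$.
> 4. Agent $i$ observes $y_{i,t}$ and $D_i^\top z_t$, where $z_t=\xi_t+DK_ty_t$. These determine its partial gradient $2D_i^\top z_ty_{i,t}^\top$.
> 5. The agents send and relay arbitrary messages along the edges.

Both sides may randomize, and the agents may share a random seed that is hidden from nature. Let $\mathcal F_t$ be generated by everything determined before the draw in round $t$, including the seed and nature's private variables.

We call the strongly connected components of the graph *groups*. We number them $a=1,\dots,M$ so that group $a$ can hear only from groups $1,\dots,a$. A subscript $a$ selects the coordinates of group $a$.

Let $K^\circ=\operatorname{Diag}(K_i^\circ)$ be the optimal policy for $V$, and let $z^\circ=\xi+DK^\circ y$. With expectations under $V$, define $A,\Gamma\in\mathbb S^d$ by
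$$
\|K\|_A^2=\mathbb E\|DKy\|^2,\qquad \|K\|_\Gamma^2=\mathbb E\langle z^\circ,DKy\rangle^2 .
$$
Thus $2A$ is the Hessian of the expected loss, and $4\Gamma$ is the covariance of the gradient at the optimum. The following assumptions hold throughout.

**Assumption III.1.** The matrices $Q$, $\Sigma_{11},\dots,\Sigma_{NN}$ and $\Gamma$ are positive definite.

**Assumption III.2.** $\|K^\circ\|_2<b_K$.

The first assumption holds, for example, when $Q\succ0$ and $V\succ0$. Let $K^\star$ minimize $\sum_{t\le T}l_t$ over $\mathcal K$. The regret and the minimax regret are
$$
R(T)=\sum_{t=1}^T\big(l_t(K_t)-l_t(K^\star)\big),\qquad 
\mathcal R(T,\delta)=\inf_{\text{team}}\ \sup_{\text{nature}}\ \mathbb E[R(T)].
$$

## IV. Properties of Decentralized Team Decisions

Let $G_t(K)\in\mathbb R^d$ have blocks $D_i^\top(\xi_t+DKy_t)y_{i,t}^\top$, and write $G_t=G_t(K_t)$. Define $\hat A_t\in\mathbb S^d$ by $\|K\|^2_{\hat A_t}=\|DKy_t\|^2$. Then
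$$
l_t(K')=l_t(K)+2\langle G_t(K),K'-K\rangle+\|K'-K\|^2_{\hat A_t}. \tag{1}
$$
Put $A_t=\mathbb E[\hat A_t\mid\mathcal F_t]$ and $\Xi_t=A_t-\hat A_t$. We first collect the moment bounds that we need.

**Proposition IV.1.** *The matrix $A$ is positive definite. There is $C_0$ such that, for $\delta\le1$ and all strategies:*

1. $(1-C_0\delta)A\preceq A_t\preceq(1+C_0\delta)A$ *and* $\|\mathbb E[G_t(K^\circ)\mid\mathcal F_t]\|\le C_0\delta$;
2. $\|\mathbb E[G_tG_t^\top\mid\mathcal F_t]-\Gamma\|\le C_0(\delta+\|K_t-K^\circ\|)$;
3. $\mathbb E[\exp(\|G_t\|/C_0)\mid\mathcal F_t]\le 2$ *and* $\mathbb E[\|\Xi_t\|^4\mid\mathcal F_t]\le C_0$;
4. $\mathbb E\|\sum_{t\in I}\Xi_t\|^4\le C_0|I|^2$ *for every time interval $I$.*

*Proof.* Define $A^0$ by $\|K\|_{A^0}^2=\mathbb E\|Ky\|^2=\sum_i\operatorname{Tr}(K_i\Sigma_{ii}K_i^\top)$. It is block diagonal and positive definite, and
$$
\sigma_{\min}(Q)A^0\preceq A\preceq\|Q\|_2A^0. \tag{2}
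$$
The conditional moments in 1) and 2) are polynomials in $(V_t,K_t)$, and hence Lipschitz on bounded sets. At $(V,K^\circ)$ they equal $A$, $0$ and $\Gamma$. Item 3) holds because $G_t$ and $\hat A_t$ are quadratic forms, with bounded coefficients, in a Gaussian vector with bounded covariance. Burkholder's inequality gives 4). ∎

Let $\mathcal P\subset\mathbb S^d$ be the matrices that are block diagonal with one block for each group. Define
$$
\tau=\min\{\operatorname{Tr}(P\Gamma):P\in\mathcal P,\ P\succeq A^{-1}\}. \tag{3}
$$
For a strongly connected graph, $\tau$ equals the centralized value $\tau_c=\operatorname{Tr}(A^{-1}\Gamma)$.

**Proposition IV.2.** *The minimum in (3) is attained, and*
$$
\tau=\max\{\operatorname{Tr}(A^{-1}X):X\succeq0,\ X_{aa}=\Gamma_{aa}\text{ for }a=1,\dots,M\}. \tag{4}
$$
*Moreover, $1\le\tau/\tau_c\le\|Q\|_2/\sigma_{\min}(Q)$. We have $\tau=\tau_c$ if and only if all agents $i,j$ in different groups satisfy $\Sigma_{ij}=0$ or $D_i^\top D_j=0$.*

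*Proof.* Since $\Gamma\succ0$, the sublevel sets of (3) are compact. The program is strictly feasible and (4) is its dual, so (4) is attained and has the same value. By (2), $P=(\sigma_{\min}(Q)A^0)^{-1}$ is feasible and gives the upper bound on the ratio.

For feasible $P$ we have $\operatorname{Tr}((P-A^{-1})\Gamma)\ge0$, with equality only if $P=A^{-1}$. Hence $\tau\geq\tau_c$, with equality exactly when $A\in\mathcal P$. Finally, the $(i,j)$ block of $A$ is $\Sigma_{ij}\otimes D_i^\top D_j$. ∎

In (3), the team chooses a decentralized gain that dominates the Newton gain. In (4), nature chooses the worst correlation between the groups' gradients that leaves each group's own covariance unchanged.

## V. Learning Team Decisions at the Optimal Rate

Our main result is that these two programs describe the learning problem exactly.

**Theorem V.1.** *For every directed graph there are $C,\delta_0>0$ such that, for $0<\delta\le\delta_0$,*
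$$
\tau\ \le\ \liminf_{T\to\infty}\frac{\mathcal R(T,\delta)}{\log T}\ \le\ \limsup_{T\to\infty}\frac{\mathcal R(T,\delta)}{\log T}\ \le\ \tau+C\delta .
$$

In particular, as $\delta\to0$, every acyclic graph has the same constant as the graph with no edges. This includes a hierarchy in which one agent receives all the data. The theorem follows from Theorems V.2 and V.5 below.

### A. Attaining the Constant with Partial Gradient Information

Each group runs Algorithm 2 on its own gradients. It keeps one learner for each candidate curvature $\Lambda_j$ and plays a weighted mean. Here $\Lambda_1,\Lambda_2,\dots$ is any fixed sequence that is dense in the positive definite matrices of the group's dimension.

> **Algorithm 2: Learning in group $a$**
>
> **Input:** horizon $T$ and bound $b_K$.
>
> Set $J=\lceil\log T\rceil$ and $\eta=(\log T)^{-1/2}$. Set $U_1^j=0$ and $w_1^j=1/J$ for $j\le J$.
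>
> For $t=1,\dots,T$:
> 1. Play $K_{a,t}=\sum_jw_t^jU_t^j/\sum_jw_t^j$ and observe $G_{a,t}$.
> 2. For each $j\le J$, put $e_t^j=K_{a,t}-U_t^j$ and update
> $$U_{t+1}^j=\Pi_{\mathcal K_a}^{\Lambda_j}\Big(U_t^j+\tfrac1t\big(e_t^j-\Lambda_j^{-1}G_{a,t}\big)\Big),$$
> $$w_{t+1}^j=w_t^j\exp\big(2\eta\langle G_{a,t},e_t^j\rangle-\eta^{3/2}\|e_t^j\|^2\big).$$

**Theorem V.2 (Upper bound).** *There are $C,\delta_0>0$ such that, for each $0<\delta\le\delta_0$, Algorithm 2 satisfies*
$$
\mathbb E[R(T)]\le(\tau+C\delta)\log T+o(\log T)
$$
*uniformly over nature's strategies.*

The proof needs two lemmas. The first says that a group does as well as if it had been told the best $\Lambda_j$.

**Lemma V.3.** *Fix $a$, $j$ and $\varepsilon>0$. Uniformly over nature's strategies,*
$$
\mathbb E\max_{K\in\mathcal K_a}\sum_{t=1}^T\Big(2\langle G_{a,t},K_{a,t}-K\rangle-\|K_{a,t}-K\|_{\Lambda_j}^2\Big)\le(1+\varepsilon)\sum_{t=1}^T\frac{\mathbb E\|G_{a,t}\|^2_{\Lambda_j^{-1}}}{t}+o(\log T).
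$$

*Proof.* Take $T$ so large that $j\le J$, and drop the indices $a$ and $j$. Let
$$
f_t(U)=2\langle G_t,U-K_t\rangle+\|U-K_t\|_\Lambda^2,\qquad h_t=G_t-\Lambda e_t .
$$
Then $U_{t+1}$ is the projection of $U_t-\Lambda^{-1}h_t/t$. Projections are nonexpansive, so
$$
\begin{aligned}
f_t(U_t)-f_t(K)&=2\langle h_t,U_t-K\rangle-\|U_t-K\|_\Lambda^2\\
&\le(t-1)\|U_t-K\|_\Lambda^2-t\|U_{t+1}-K\|_\Lambda^2+\tfrac1t\|h_t\|^2_{\Lambda^{-1}}.
\end{aligned}
$$
Sum over $t$ and apply Young's inequality to $h_t$. For all $K$,
$$
-\sum_tf_t(K)\le\sum_t\Big[2\langle G_t,e_t\rangle-\Big(1-\frac{1+1/\varepsilon}{t}\Big)\|e_t\|_\Lambda^2+\frac{1+\varepsilon}{t}\|G_t\|^2_{\Lambda^{-1}}\Big]. \tag{5}
$$

Next let $v$ be the exponent in the weight update. Since $e_t$ is bounded, $v^2\le C\eta^2(1+\|G_t\|^2)\|e_t\|^2$ and $v\le C\eta\|G_t\|$. We use $\exp(v)\le1+v+\frac12v^2\exp(\max(v,0))$ and Proposition IV.1. For small $\eta$ they give
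$$
\mathbb E[\exp(v)\mid\mathcal F_t]\le1+2\eta\langle\mathbb E[G_t\mid\mathcal F_t],e_t\rangle-(\eta^{3/2}-C\eta^2)\|e_t\|^2 ,
$$
with the same $C$ for every learner. Because $\sum_jw_t^je_t^j=0$, the total weight is a supermartingale for large $T$. Jensen's inequality gives $\mathbb E\log w_{T+1}^j\le0$, that is,
$$
\mathbb E\sum_t2\langle G_t,e_t\rangle\le\frac{\log J}{\eta}+\sqrt\eta\,\mathbb E\sum_t\|e_t\|^2 .
$$
Insert this in (5). For large $T$, the terms in $e_t$ combine to a nonpositive quantity for each $t\ge2+2/\varepsilon$. The earlier terms contribute $O(1)$. Finally, $(\log J)/\eta=o(\log T)$. ∎

The second lemma replaces the realized curvature by its conditional mean. This needs an argument because $K^\star$ depends on the future. The proof is in the Appendix.

**Lemma V.4.** *For every $\gamma>0$ there is $C_\gamma$ such that, for all $T$ and all strategies,*
$$
\mathbb E\sum_{t=1}^T\langle K_t-K^\star,\Xi_t(K_t-K^\star)\rangle\le\gamma\,\mathbb E\sum_{t=1}^T\|K_t-K^\star\|^2+C_\gamma .
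$$

*Proof of Theorem V.2.* Let $P$ solve (3), and let $\delta\le\min(1,1/(6C_0))$. By density, we can pick one candidate from each group to form $\Lambda\in\mathcal P$ with
$$
(1-3C_0\delta)P^{-1}\preceq\Lambda\preceq(1-2C_0\delta)P^{-1}.
$$
Since $P^{-1}\preceq A$, there is $\gamma>0$ with $A_t\succeq\Lambda+2\gamma I$ for all $t$. By (1),
$$
R(T)=\sum_t\big(2\langle G_t,K_t-K^\star\rangle-\|K_t-K^\star\|^2_{\hat A_t}\big).
$$
Apply Lemma V.4, and then Lemma V.3 to each group with $\varepsilon=\delta$. We obtain
$$
\mathbb E[R(T)]\le(1+\delta)\sum_t\frac{\mathbb E\|G_t\|^2_{\Lambda^{-1}}}{t}-\gamma\,\mathbb E\sum_t\|K_t-K^\star\|^2+o(\log T). \tag{6}
$$
Proposition IV.1 gives, with $C$ independent of $\delta$,
$$
(1+\delta)\mathbb E\|G_t\|^2_{\Lambda^{-1}}\le\tau+C\big(\delta+\mathbb E\|K_t-K^\star\|+\mathbb E\|K^\star-K^\circ\|\big).
$$
We have $C\|K_t-K^\star\|/t\le\gamma\|K_t-K^\star\|^2+C^2/(4\gamma t^2)$. So the middle term is absorbed in (6) at a cost of $O(1)$.

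It remains to bound $\Delta=K^\star-K^\circ$. Optimality of $K^\star$ and (1) give
$$
0\ge-2\Big\|\sum_tG_t(K^\circ)\Big\|\,\|\Delta\|+\frac T2\|\Delta\|_A^2-C\Big\|\sum_t\Xi_t\Big\| .
$$
Hence
$$
\|\Delta\|\le\frac CT\Big\|\sum_tG_t(K^\circ)\Big\|+C\Big(\frac1T\Big\|\sum_t\Xi_t\Big\|\Big)^{1/2}.
$$
The terms $G_t(K^\circ)$ have bounded variance and conditional means of norm at most $C_0\delta$. Therefore $\mathbb E\|\Delta\|\le C\delta+CT^{-1/4}$, and the claim follows. ∎

### B. No Team Can Do Better

**Theorem V.5 (Lower bound).** *For all $\delta,\varepsilon>0$ there are $n$ and $C$ such that, for every $T$ and every team strategy, nature can force*
$$
\mathbb E[R(T)]\ge(\tau-\varepsilon)\log T-C .
$$
*This holds even if the agents know $D$, $V$ and $\delta$, and pool all their data after every $n$th round.*

Nature will work in blocks of $n$ rounds. It makes each group's gradient unpredictable to that group, while the normalized block sum of the gradients has approximately the covariance $X$ from (4). The best policy in hindsight profits from this correlation, and the team cannot.

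For $\omega\in\mathbb R^r$, and for a stream $\boldsymbol\omega=(\omega_1,\dots,\omega_n)$, put
$$
\phi(\omega)=\frac{\omega\omega^\top-I}{\sqrt2},\qquad S(\boldsymbol\omega)=\frac1{\sqrt n}\sum_{s=1}^n\phi(\omega_s).
$$
We call a stream *white* if its entries are independent $\mathcal N(0,I)$. For a white stream, $S$ has mean zero, identity covariance on $\mathbb S^r$, and fourth moment bounded uniformly in $n$.

Let $n$ be large, $\theta=n^{-2/5}$ and $\beta=\sqrt{1-\theta^2}$. Given $E\in\mathbb S^r$ with $\|E\|=1$, the *reflector* in direction $E$ draws an independent seed $q_1\sim\mathcal N(0,1)$. It then maps $\boldsymbol\omega$ to $\boldsymbol\omega'$ by
$$
\begin{aligned}
\mu_s&=\theta q_s\mathbf 1\{|q_s|\le\theta^{-1/2}\},\\
\omega_s'&=(I+\sqrt2\,\mu_sE)^{1/2}\omega_s,\\
q_{s+1}&=\big(q_s-\theta\langle E,\phi(\omega_s')\rangle\big)/\beta .
\end{aligned} \tag{7}
$$
Each sample is multiplied by a matrix that depends only on the past and lies within $O(\sqrt\theta)$ of $I$. The next lemma, proved in the Appendix, shows that the output looks white although its statistic $S$ has been reflected.

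**Lemma V.6.** *If $\boldsymbol\omega$ is white, then as $n\to\infty$:*

1. *the total variation distance between the law of $\boldsymbol\omega'$ and the white law tends to zero;*
2. *$S(\boldsymbol\omega')-\big(S(\boldsymbol\omega)-2\langle E,S(\boldsymbol\omega)\rangle E\big)\to0$ in probability.*

We now construct nature's strategy for one block. Rounds within the block are indexed by $s$, and all expectations are conditional on nature's history before the block.

**Lemma V.7.** *For all $\delta,\varepsilon>0$ there are $n$ and $\rho,L,c_0>0$ with the following property. Let $\|\bar K-K^\circ\|\le2\rho$, and fix any team strategy. Nature can play a block of $n$ rounds so that*
$$
Z=\frac1{\sqrt n}\sum_{s=1}^nG_s(\bar K),\qquad \mathcal E=\mathbb E\sum_{s=1}^n\big(l_s(K_s)-l_s(\bar K)\big)
$$
*satisfy $\mathbb EZ=0$, $\mathcal E\ge0$, and*
$$
\mathcal E\le c_0\quad\Longrightarrow\quad\mathbb E\big[\|Z\|_{A^{-1}}^2\mathbf 1\{\|Z\|\le L\}\big]\ge\tau-\varepsilon . \tag{8}
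$$

*Proof.* The constants $C$ in this proof do not depend on $n$ or on the parameters being chosen.

**Step 1: One stream for each group.** Write a nominal sample as $(\xi,y)=V^{1/2}\omega$, so that $y(\omega)$ and $z^\circ(\omega)$ are linear functions. The blocks $D_i^\top z^\circ(\omega)y_i(\omega)^\top$ are quadratic forms with mean zero. Together they therefore equal $F\phi(\omega)$ for a linear map $F:\mathbb S^r\to\mathbb R^d$, and $FF^\top=\Gamma$.

Let $X$ solve (4). Since $D$ has full column rank, $r\ge\sum_i(m_i+p_i)$, and so $\dim\mathbb S^r\ge d$. We can thus factor $X=YY^\top$ with $Y:\mathbb S^r\to\mathbb R^d$. The constraint in (4) says that $Y_aY_a^\top=F_aF_a^\top$. Hence $Y_a=F_aO_a$ for an orthogonal map $O_a$ of $\mathbb S^r$.

Nature generates a white stream $\boldsymbol\omega=\boldsymbol\omega^{M+1}$, one sample per round. Put $O_{M+1}=I$. For $a=M,\dots,1$, write $O_aO_{a+1}^{-1}$ as a product of at most $\dim\mathbb S^r$ reflections. Let $\boldsymbol\omega^a$ be the result of passing $\boldsymbol\omega^{a+1}$ through the corresponding reflectors.

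The conclusions of Lemma V.6 remain valid for an input whose law is within $o(1)$ of white in total variation. By induction along the cascade, every $\boldsymbol\omega^a$ is within $o(1)$ of white, and
$$
F_aS(\boldsymbol\omega^a)-W_a\to0\ \text{ in probability},\qquad\text{where } W=YS(\boldsymbol\omega). \tag{9}
$$
The vector $W$ has covariance $X$. The streams do not depend on the team's behavior.

**Step 2: Nature's play.** For agent $i$ in group $a$, set
$$
y_{i,s}=y_i(\omega_s^a),\qquad g_{i,s}=D_i^\top z^\circ(\omega_s^a).
$$
Let $\mathcal H_{a,s}$ be generated by $K_{a,1},\dots,K_{a,s}$ and $\omega_1^a,\dots,\omega_{s-1}^a$. Nature removes whatever is still predictable by defining
$$
\begin{aligned}
c_{i,s}&=\mathbb E[g_{i,s}y_{i,s}^\top\mid\mathcal H_{a,s}],\\
B_{i,s}&=c_{i,s}\,\mathbb E[y_{i,s}y_{i,s}^\top\mid\mathcal H_{a,s}]^{-1},\\
\hat g_{i,s}&=g_{i,s}-B_{i,s}y_{i,s}.
\end{aligned}
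$$
These expectations are determined by the streams and the play in earlier rounds, so the definition is not circular.

Given $\mathcal F_s\supset\mathcal H_{a,s}$, the vector $\omega_s^a$ is centered Gaussian with covariance $I+O(\sqrt\theta)$. So for large $n$ the inverse exists, and $c_{i,s},B_{i,s}=O(\sqrt\theta)$. We choose versions that obey these bounds everywhere.

With fresh noise $\zeta_s\sim\mathcal N(0,I)$ and a small $\sigma>0$, nature sets
$$
\xi_s=z^\circ(\omega_s)+DQ^{-1}\big(\hat g_s-D^\top z^\circ(\omega_s)\big)-D\bar Ky_s+\sigma\zeta_s .
$$
Given $\mathcal F_s$, the pair $(\xi_s,y_s)$ is a linear image of $(\omega_s,\zeta_s)$. The map differs from $[\,V^{1/2}\ \ 0\,]$ by $O(\sqrt\theta+\sigma+\rho)$. The play is therefore admissible when $\sigma$ and $\rho$ are small and $n$ is large. Formally, nature chooses the resulting covariance, and then draws $(\omega_s,\zeta_s)$ conditionally on the sample.

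Agent $i$ observes $y_{i,s}$ and
$$
D_i^\top z_s=\hat g_{i,s}+D_i^\top\nu_s,\qquad\text{where }\nu_s=D(K_s-\bar K)y_s+\sigma\zeta_s. \tag{10}
$$
The $i$th block of $G_s(\bar K)$ is $(\hat g_{i,s}+\sigma D_i^\top\zeta_s)y_{i,s}^\top$. It has conditional mean zero given $\mathcal H_{a,s}$, and $K_{i,s}$ is $\mathcal H_{a,s}$-measurable. Thus $\mathbb EZ=0$, and (1) gives
$$
\mathcal E=\mathbb E\sum_s\|D(K_s-\bar K)y_s\|^2\ge0. \tag{11}
$$

**Step 3: Cheap signals carry little information.** Condition on all seeds, the whole stream $\boldsymbol\omega$, and $\nu_1,\dots,\nu_{s-1}$. These determine $K_s$ and $y_s$, so $\nu_s$ has conditional law $\mathcal N(D(K_s-\bar K)y_s,\sigma^2I)$.

Compare this with the joint law in which the $\nu_s$ are independent $\mathcal N(0,\sigma^2I)$, independent of the seeds and of $\boldsymbol\omega$. By the chain rule and (11), the relative entropy of the true law with respect to this one is $\mathcal E/(2\sigma^2)$.

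Fix a group $a$. Let $\mathbb P$ be the joint law of the following four objects:

- the team's seed;
- the seeds of the reflectors that come after $\boldsymbol\omega^a$ in the cascade;
- the stream $\boldsymbol\omega^a$;
- the sequence $(\nu_s)$.

Let $\mathbb P_0$ make these objects independent, with the same laws for the seeds, with $\boldsymbol\omega^a$ white, and with the $\nu_s$ independent $\mathcal N(0,\sigma^2I)$. By Step 1 and Pinsker's inequality,
$$
\mathrm{TV}(\mathbb P,\mathbb P_0)\le o(1)+\frac{\sqrt{\mathcal E}}{2\sigma}, \tag{12}
$$
uniformly over team strategies.

Group $a$ hears only from groups $b\le a$. Their streams are causal functions of $\boldsymbol\omega^a$ and the reflector seeds just listed. By (10) and induction on $s$, the variables $K_{b,s}$, $c_{b,s}$ and $B_{b,s}$ for $b\le a$ are fixed functions of the listed seeds and of $(\omega_j^a,\nu_j)_{j<s}$. We use the same functions to define them under $\mathbb P_0$.

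**Step 4: The corrections are small.** Put
$$
\bar c_s=c_{a,s}\mathbf 1\Big\{\sum_{j<s}\|c_{a,j}\|^2\le1\Big\},\qquad \Psi=\sum_s\langle\bar c_s,F_a\phi(\omega_s^a)\rangle .
$$
For large $n$,
$$
\min\Big(1,\sum_s\|c_{a,s}\|^2\Big)\le\sum_s\|\bar c_s\|^2\le2 .
$$
Under $\mathbb P_0$, the variable $\Psi$ is a sum of martingale differences, by Step 3. Under $\mathbb P$, the same holds for $\Psi-\sum_s\|\bar c_s\|^2$, by the definition of $c_{a,s}$. Under both laws, $\Psi$ has second moment at most $C$. The Cauchy–Schwarz inequality now gives
$$
\mathbb E\min\Big(1,\sum_s\|c_{a,s}\|^2\Big)\le\int\Psi\,d(\mathbb P-\mathbb P_0)\le C\sqrt{\mathrm{TV}(\mathbb P,\mathbb P_0)}. \tag{13}
$$

**Step 5: The block sum.** The $i$th block of $Z$ is
$$
\frac1{\sqrt n}\sum_sg_{i,s}y_{i,s}^\top-\frac1{\sqrt n}\sum_sB_{i,s}y_{i,s}y_{i,s}^\top+\frac\sigma{\sqrt n}\sum_sD_i^\top\zeta_sy_{i,s}^\top .
$$
The first terms of the agents in group $a$ form $F_aS(\boldsymbol\omega^a)$, which is controlled by (9). The second term has norm at most
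$$
C\Big(\sum_s\|c_{a,s}\|^2\Big)^{1/2}\Big(\frac1n\sum_s\|y_{i,s}\|^4\Big)^{1/2},
$$
which is controlled by (12) and (13), since the last factor is bounded in $L^2$. The third term has $L^2$ norm at most $C\sigma$.

Given $\varepsilon'\in(0,1)$, we can therefore choose first $\sigma$, and then $c_0$ and $n$, so that $\mathcal E\le c_0$ implies $\Pr(\|Z-W\|>\varepsilon')\le\varepsilon'$. Recall that $\mathbb E\|W\|^2_{A^{-1}}=\tau$ and $\mathbb E\|W\|^4\le C$. For $L\ge2$, restrict the expectation in (8) to the event where $\|W\|\le L-1$ and $\|Z-W\|\le\varepsilon'$. This shows that it is at least $\tau-C/L^2-CL^2\varepsilon'$. Taking $L$ large and then $\varepsilon'$ small proves (8). ∎

*Proof of Theorem V.5.* Let $\varepsilon<\min(1,\tau)$. Decreasing $\delta$ only restricts nature, so assume $\delta\le1$ and $C_0\delta\le\varepsilon$. Take $n,\rho,L,c_0$ from Lemma V.7.

*Passive play* with center $\bar K$ means drawing $y=y(\omega)$ and $\xi=z^\circ(\omega)-D\bar Ky$ from a fresh $\omega$. Then $\bar K$ minimizes the expected loss. Shrink $\rho$ so that, for $\|\bar K-K^\circ\|\le2\rho$, passive play is admissible and $\bar K\in\mathcal K$.

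Divide time into blocks $k=1,\dots,k_1=\lfloor T/n\rfloor$. Let $\mathbb E_k$ denote expectation given nature's history before block $k$. Nature keeps a center $\bar K_k$, starting from $\bar K_1=K^\circ$. Let $Z_k$ and $\mathcal E_k$ be defined as in Lemma V.7 for this center.

Block $k$ is *active* if $k>k_0$ and $\|\bar K_k-K^\circ\|\le\rho$, where $k_0$ is chosen below. In an active block, nature plays as in Lemma V.7. It then moves the center by
$$
\Delta_k=-\frac{A^{-1}(\bar Z_k-\mathbb E_k\bar Z_k)}{k\sqrt n},\qquad\text{where }\bar Z_k=Z_k\mathbf 1\{\|Z_k\|\le L\}.
$$
In all other rounds, nature plays passively and leaves the center unchanged. Pooling data between blocks does not affect Lemma V.7, since that lemma conditions on the history.

The centers form a martingale with $\|\Delta_k\|\le C/k$. Choose $k_0\ge\tau/c_0$ so large that $\sum_{k>k_0}\|\Delta_k\|^2\le\varepsilon\rho^2$ always holds. Then the center stays within $2\rho$ of $K^\circ$. By Chebyshev's inequality, each block $k>k_0$ is active with probability at least $1-\varepsilon$.

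We compare the team with the final center, which lies in $\mathcal K$. By (1),
$$
\mathbb E[R(T)]\ge\sum_k\mathbb E\Big[\mathcal E_k-2\sqrt n\Big\langle Z_k,\sum_{j\ge k}\Delta_j\Big\rangle-\sum_{t\in\text{block }k}\Big\|\sum_{j\ge k}\Delta_j\Big\|^2_{\hat A_t}\Big].
$$
Since $\mathbb E_j\Delta_j=0$, the cross terms vanish. Regrouping the remaining terms gives
$$
\mathbb E[R(T)]\ge\sum_k\mathbb E\Big[\mathcal E_k-2\sqrt n\langle Z_k,\Delta_k\rangle-\sum_{t\le kn}\|\Delta_k\|^2_{\hat A_t}\Big].
$$

Let $\gamma_k=\mathbb E_k\|\bar Z_k\|^2_{A^{-1}}$ in active blocks and $\gamma_k=0$ otherwise. Because $\mathbb E_kZ_k=0$,
$$
-2\sqrt n\,\mathbb E\langle Z_k,\Delta_k\rangle=2\,\mathbb E\gamma_k/k .
$$
By Proposition IV.1,
$$
\begin{aligned}
\mathbb E\sum_{t\le kn}\|\Delta_k\|^2_{\hat A_t}&\le(1+\varepsilon)kn\,\mathbb E\|\Delta_k\|_A^2+\frac C{k^2}\,\mathbb E\Big\|\sum_{t\le kn}\Xi_t\Big\|\\
&\le(1+\varepsilon)\frac{\mathbb E\gamma_k}k+Ck^{-3/2}.
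\end{aligned}
$$
Therefore
$$
\mathbb E[R(T)]\ge\sum_k\mathbb E\Big[\mathcal E_k+(1-\varepsilon)\frac{\gamma_k}k\Big]-C .
$$
Every bracket is nonnegative. In an active block, either $\mathcal E_k>c_0\ge\tau/k$, or $\gamma_k\ge\tau-\varepsilon$ by (8). Hence
$$
\mathbb E[R(T)]\ge(1-\varepsilon)^2(\tau-\varepsilon)\sum_{k_0<k\le k_1}\frac1k-C .
$$
The sum is at least $\log T-C$. Renaming $\varepsilon$ finishes the proof. ∎

## VI. Numerical Example

We evaluate the constants for the two-agent example in [5]. Here $y_i=x+v_i$, with $x,v_1,v_2$ independent standard Gaussian variables, and the loss is $(x+u_1+u_2)^2+u_1^2+u_2^2$. The optimal gains are $K_1^\circ=K_2^\circ=-1/5$, and
$$
A=\begin{bmatrix}4&1\\1&4\end{bmatrix},\qquad\Gamma=\frac9{25}\begin{bmatrix}2&1\\1&2\end{bmatrix}.
$$
With two groups, the matrices
$$
P=\frac13I,\qquad X=\frac{18}{25}\begin{bmatrix}1&-1\\-1&1\end{bmatrix}
$$
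are feasible in (3) and (4) and have the same value. Theorem V.1 gives the following limits as $\delta\to0$.

| Communication | Constant in front of $\log T$ |
|---|---|
| None | $12/25=0.480$ |
| One-way link | $12/25=0.480$ |
| Two-way link | $42/125=0.336$ |

The price of decentralization is thus $10/7$. For comparison, the guarantee reported in [5] for this example is $46000(1+\log T)$.

The price can be arbitrarily large. Let $Q$ and the covariance of $y$ both equal $\begin{bmatrix}1&\varrho\\\varrho&1\end{bmatrix}$, and let $\xi\sim\mathcal N(0,I)$ be independent of $y$. Then $A=\Gamma=\begin{bmatrix}1&\varrho^2\\\varrho^2&1\end{bmatrix}$. This gives $\tau_c=2$, whereas $\tau=2/(1-\varrho^2)$ without a two-way link.

## VII. Conclusions and Future Research

Under small adversarial changes of the covariance, the cost of learning in a decentralized team is given by a semidefinite program. Its primal solution is the gain that the agents should use, and they can match its performance from local gradients alone. Its dual solution is a correlation that nature can hide from them. Communication lowers the constant only by merging strongly connected components.

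Several questions remain. Our lower bound needs a nature that reacts to the play. If the covariances are constant or fixed in advance, the upper bound still holds, but the optimal constant may be smaller. We have not determined the constant for large $\delta$, and the $o(\log T)$ term of Algorithm 2 can be large at practical horizons. It would also be interesting to find the corresponding program for decentralized feedback control.

## VIII. Appendix

*Proof of Lemma V.4.* Let $I_k=\{t\le T:2^k\le t<2^{k+1}\}$ and $b_k=\mathbb E\sum_{t\in I_k}\|K_t-K^\star\|^2$. The round $t=1$ contributes $O(1)$.

For $k\ge1$ with $I_k$ nonempty, let $\tilde K$ be the average of $K_t$ over $I_{k-1}$. For $t\in I_k$, write $K_t-K^\star=v_t+\Delta$, where $v_t=K_t-\tilde K$ and $\Delta=\tilde K-K^\star$. The vector $v_t$ is $\mathcal F_t$-measurable. By convexity,
$$
\mathbb E\|\Delta\|^2\le2^{1-k}b_{k-1},\qquad\mathbb E\sum_{t\in I_k}\|v_t\|^2\le2b_k+4b_{k-1}.
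$$
With $\Xi=\sum_{t\in I_k}\Xi_t$, the contribution of $I_k$ is
$$
\sum_{t\in I_k}\langle v_t,\Xi_tv_t\rangle+2\Big\langle\Delta,\sum_{t\in I_k}\Xi_tv_t\Big\rangle+\langle\Delta,\Xi\Delta\rangle .
$$
The first term has mean zero. By Cauchy–Schwarz and orthogonality of martingale differences, the second has mean at most $C2^{-k/2}(b_k+b_{k-1})$.

For the third, distinguish whether $\|\Xi\|\le2^{3k/4}$, and use that $\Delta$ is bounded. This bounds it by
$$
2^{3k/4}\|\Delta\|^2+C2^{-9k/4}\|\Xi\|^4 .
$$
By Proposition IV.1, the expected contribution of $I_k$ is therefore at most $C2^{-k/4}(1+b_k+b_{k-1})$. The coefficient is at most $\gamma/2$ for all but finitely many $k$. For the remaining $k$, use $b_k\le C2^k$. Summing over $k$ proves the lemma. ∎

*Proof of Lemma V.6.* Put $\psi_s=\langle E,\phi(\omega_s')\rangle$. Given the past, $\phi(\omega_s')$ has mean $\mu_sE$, and $|\mu_s|\le\sqrt\theta$. So $\tilde\psi_s=\psi_s-\mu_s$ is a martingale difference sequence with uniformly bounded moments of each order.

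Define $\tilde q_1=q_1$ and
$$
\tilde q_{s+1}=\beta\tilde q_s-(\theta/\beta)\tilde\psi_s. \tag{14}
$$
Since $\theta^2\sum_{j\ge0}\beta^{2j}=1$, Burkholder's inequality gives $\mathbb E\tilde q_s^6\le C$. Let $\Omega_s$ be the event that $|\tilde q_j|\le\theta^{-1/2}$ for all $j\le s$. Then
$$
\Pr(\Omega_n^c)\le Cn\theta^3=Cn^{-1/5}\to0 .
$$
On $\Omega_s$, the recursions (7) and (14) agree up to time $s+1$, and $\mu_s=\theta\tilde q_s$.

*Claim 2.* The variables $\phi(\omega_s')-\phi(\omega_s)-\mu_sE$ are martingale differences with second moments $O(\theta)$. Thus, up to errors that vanish in $L^2$,
$$
S(\boldsymbol\omega')=S(\boldsymbol\omega)+\frac1{\sqrt n}\sum_s\mu_sE,\qquad\frac1{\sqrt n}\sum_s\tilde\psi_s=\langle E,S(\boldsymbol\omega)\rangle .
$$
Sum (14) over $s$ and use $1-\beta=\theta^2/(1+\beta)$. On $\Omega_n$ this gives
$$
\frac1{\sqrt n}\sum_s\mu_s=-\frac{1+\beta}{\theta\sqrt n}(\tilde q_{n+1}-\tilde q_1)-\frac{1+\beta}{\beta}\cdot\frac1{\sqrt n}\sum_s\tilde\psi_s .
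$$
Since $\theta\sqrt n\to\infty$ and $\beta\to1$, the claim follows.

*Claim 1.* For fixed $\boldsymbol\omega'$, the map $q_1\mapsto q_{n+1}$ in (7) is affine with slope $\beta^{-n}$. The log-likelihood ratio of $(q_{n+1},\boldsymbol\omega')$ with respect to the standard Gaussian law is therefore
$$
\mathcal L=\sum_{s=1}^n\Big[\ell(\mu_s,\omega_s')+\tfrac12(q_{s+1}^2-q_s^2)+\log\beta\Big].
$$
Here $\ell(\mu,\cdot)$ is the log-density of $\mathcal N(0,I+\sqrt2\mu E)$ relative to $\mathcal N(0,I)$. Taylor expansion gives
$$
\begin{aligned}
\ell(\mu,\omega)&=\mu\langle E,\phi(\omega)\rangle-\mu^2\big(\|E\omega\|^2-\tfrac12\big)+O\big(|\mu|^3(1+\|\omega\|^2)\big),\\
\tfrac12(q_{s+1}^2-q_s^2)&=-\theta q_s\psi_s+\tfrac12\theta^2(q_s^2+\psi_s^2)+O\big(\theta^3(q_s^2+\psi_s^2)\big),\\
\log\beta&=-\tfrac12\theta^2+O(\theta^4).
\end{aligned}
$$
On $\Omega_s$, the first-order terms cancel, and the $s$th summand equals
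$$
\theta^2\tilde q_s^2\big(1-\|E\omega_s'\|^2\big)+\tfrac12\theta^2(\psi_s^2-1)+O\big(\theta^3(1+|\tilde q_s|^3)(1+\|\omega_s'\|^4)\big).
$$
Given the past, both $1-\|E\omega_s'\|^2$ and $\psi_s^2-1$ have mean $O(|\mu_s|)$.

Multiply the $s$th summand by the indicator of $\Omega_s$, which is determined by the past. The resulting sum equals $\mathcal L$ on $\Omega_n$. It is a martingale with variance $O(n\theta^4)$ plus a remainder with $L^1$ norm $O(n\theta^3)$. Hence $\mathcal L\to0$ in probability.

The total variation distance of $(q_{n+1},\boldsymbol\omega')$ from the standard Gaussian law is $\mathbb E\max(0,1-e^{-\mathcal L})$. It tends to zero by bounded convergence, and it bounds the distance of $\boldsymbol\omega'$ from the white law. ∎
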